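# A SIMPLE PROOF THAT NON-NEGATIVE KERNEL ESTIMATORS OF A DENSITY ARE BIASED

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction.

Suppose that $X_1,\dots,X_n$ are independent observations with a common probability density $f$ on $R^1$, and write $\mathcal W$ for the class of all probability densities on $R^1$. A non-random kernel $w_n\in\mathcal W$ gives the estimator

$$f_n(x)=\frac1n\sum_{j=1}^n w_n(x-X_j),\tag{1.1}$$

whose mean is

$$Ef_n(x)=\int_{-\infty}^{\infty}f(x-y)\,w_n(y)\,dy.\tag{1.2}$$

The main theorem of Yamato [12, Theorem 1] says that no choice of $f$ and $w_n$ makes this estimator unbiased. We prove it, with no additional assumption, from one observation: *a set $\{f>t\}$ of positive finite measure loses probability whenever it is shifted.* Since (1.2) is an average of shifts of $f$, the estimator puts too little mass on this set on average. The proof uses only the translation invariance of Lebesgue measure and one change in the order of integration. We also treat Yamato's criterion for asymptotic unbiasedness for continuous densities [12, Theorem 2]. Its necessity follows from a single identity. Its sufficiency holds for bounded densities but is false without that restriction, and we give the exact condition for the unrestricted class.

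Rosenblatt [9] showed that no non-negative estimator is unbiased for all continuous densities at once. Yamato's theorem excludes even a single density when the estimator has the form (1.1). His proof uses characteristic functions, and the shortest form of it known to us is the following. If $\varphi$ and $\Phi$ are the characteristic functions of $f$ and $w_n$, the convolution theorem turns $Ef_n=f$ into $\Phi\varphi=\varphi$. The continuity of $\varphi$ supplies $u\ne0$ with $\varphi(u)\neq0$. Then $\int(1-\cos uy)w_n(y)dy=0$, so the kernel is carried by a lattice, which is impossible.

The theorem is also a case of the folklore on integrable solutions of the Choquet–Deny equation. Jaworski and Neufang [3, Section 2] derive such results from the decay of convolution powers and record an alternative by strict convexity. Another route is to smooth $f$ and apply a maximum principle of the kind used in Feller [2, Section XI.2].

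The proof below needs no transform, continuity, iteration, convexity or attained maximum. It is about as long as the Fourier argument when the properties of characteristic functions are granted, and the saving is that it does without them. The two facts it uses are already needed to prove the convolution theorem, which is only the first step of that argument. It also gives more, namely explicit sets, independent of the kernel, on which the integrated bias is negative.

The comparison of a level set with another set of the same measure is classical. It is the exchange argument of Neyman and Pearson [7], also called the bathtub principle (Lieb and Loss [6, Theorem 1.14]). A related inequality for shifted symmetric convex sets under a symmetric unimodal density is due to Anderson [1]. What we offer is the use of this comparison to prove Yamato's theorem, which we have not found in the literature. None of these results is assumed in the proof.

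The methods used for asymptotic unbiasedness are also classical. Testing positive kernels on one function is in the manner of Korovkin [4], and here it amounts to the familiar criterion $E\min(|Y_n|,1)\to0$ for convergence to zero in probability. Bounds on kernels away from the origin, and the method of adding humps to prove their necessity, go back to Lebesgue [5]. In density estimation a tail condition was imposed by Parzen [8], and Skorski [10] shows by an example with narrow spikes that some decay of the kernel is needed. Walter and Blum [11] give a necessary and sufficient condition for asymptotic unbiasedness for continuous densities in the setting of delta sequences. We have not compared their condition with ours, and we claim no priority for the criteria in section 3.

In section 2, we prove the main theorem.

In section 3, which is independent of section 2, we treat asymptotic unbiasedness. The remaining topics of [12] are not considered.

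## 2. Unbiasedness.

We write $|A|$ for the Lebesgue measure of $A$, and put $P(A)=\int_A f(x)dx$ and $A-y=\{x-y:x\in A\}$. Since $f$ is not zero almost everywhere, there is a $t>0$ with $|\{f>t\}|>0$.

THEOREM 1. *Let $f$ be any probability density and let $w_n\in\mathcal W$. If $t>0$ and $A=\{x:f(x)>t\}$ has positive measure, then*

$$\int_A Ef_n(x)\,dx<\int_A f(x)\,dx.\tag{2.1}$$

*In particular $Ef_n(x)<f(x)$ on a set of positive measure, and the estimator* (1.1) *is not unbiased.*

PROOF. We have $0<|A|\le 1/t$. Fix $y\ne0$ and put $B=A-y$. Since $|B|=|A|<\infty$, the sets $A\setminus B$ and $B\setminus A$ have the same measure $m$. If $m$ were $0$, then $A$ would have period $y$ up to a null set. It would then have equal measure in all the intervals $[\,j|y|,(j+1)|y|\,)$, $j\in\mathbb Z$, and $|A|$ would be $0$ or $\infty$. Hence $m>0$.

As $f>t$ on $A$ and $f\le t$ outside $A$,

$$P(B\setminus A)\le tm<P(A\setminus B).$$

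Adding $P(A\cap B)$ gives

$$P(A-y)<P(A)\qquad\text{for every }y\ne0.\tag{2.2}$$

Now integrate (1.2) over $A$. The integrand is non-negative, so the order of integration may be changed, and

$$\int_A Ef_n(x)\,dx=\int_{-\infty}^{\infty}P(A-y)\,w_n(y)\,dy<P(A).\qquad\blacksquare$$

In the last line $w_n(y)dy$ may be replaced by any probability distribution $dG(y)$ that is not concentrated at the origin. Hence $\int f(x-y)dG(y)=f(x)$ can hold almost everywhere only when $G$ is the unit mass at the origin, which is Lemma 1 of [12].

The sign of the kernel matters because the inequality (2.2) is averaged against it. This assumption cannot be dropped: section 2 of [12] exhibits a kernel of variable sign that is unbiased for a particular density.

## 3. Asymptotic unbiasedness.

Let $w_n\in\mathcal W$ for every $n$. We call $f_n$ asymptotically unbiased for $f$ if $Ef_n(x)\to f(x)$ at every point $x$. Put

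$$W_n(x)=\int_{-\infty}^x w_n(y)\,dy,\qquad r_n(\delta)=\int_{|y|>\delta}w_n(y)\,dy=W_n(-\delta)+1-W_n(\delta).$$

The condition in [12] is that $W_n(x)$ tends to $0$ for $x<0$ and to $1$ for $x>0$. This is the same as

$$\lim_{n\to\infty}r_n(\delta)=0\qquad\text{for every }\delta>0.\tag{3.1}$$

THEOREM 2. *If* (3.1) *holds, then $f_n$ is asymptotically unbiased for every bounded continuous density. Conversely, if $Ef_n(0)\to f(0)$ for the single density $f(x)=\max(1-|x|,0)$, then* (3.1) *holds.*

PROOF. Let $g$ be continuous with $0\le g\le L$. Splitting the integral at $|y|=\delta$ gives the usual estimate

$$\left|\int_{-\infty}^{\infty}g(x-y)w_n(y)\,dy-g(x)\right|\le\sup_{|y|\le\delta}|g(x-y)-g(x)|+L\,r_n(\delta).\tag{3.2}$$

Under (3.1) the left side tends to zero, as we see by letting $n\to\infty$ and then $\delta\to0$. The choice $g=f$ gives the first assertion.

For the triangular density, (1.2) gives

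$$f(0)-Ef_n(0)=\int_{-\infty}^{\infty}\min(|y|,1)\,w_n(y)\,dy\ \ge\ \min(\delta,1)\,r_n(\delta),$$

and the second assertion follows. $\blacksquare$

Theorem 2 of [12] states the first assertion for all continuous densities. Its proof passes to the limit under weak convergence, which requires a bounded integrand, and the following example shows that the statement itself fails.

For $n\ge2$ let $I_n=[n,n+n^{-3}]$ and

$$w_n=(n-1)\,\mathbf 1_{[0,1/n]}+n^2\,\mathbf 1_{I_n}.$$

These kernels belong to $\mathcal W$, and they satisfy (3.1) because $r_n(\delta)\le1/n$ for $n>1/\delta$. Let $g$ equal $n$ on $I_n$ and fall linearly to zero over a distance $n^{-3}$ on either side, for each $n\ge2$, and let $g$ vanish elsewhere. The trapezoids are disjoint and have areas $2n^{-2}$. Hence $f(x)=c\,g(-x)$ is a continuous density for a suitable $c>0$. But $f(0)=0$, while

$$Ef_n(0)=c\cdot n\cdot n^2\cdot n^{-3}=c\qquad\text{for all }n\ge2.$$

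The missing condition is a bound on the height of the tails of the kernels.

THEOREM 3. *The estimator $f_n$ is asymptotically unbiased for every continuous density if and only if* (3.1) *holds and there is a number $k>0$ such that*

$$w_n(y)\le k\qquad\textit{for every }n\ge k\textit{ and almost every }y\textit{ with }|y|>k.\tag{3.3}$$

PROOF. Assume (3.1) and (3.3), and fix a continuous density $f$ and a point $x$. Take $L\ge\max_{|y|\le k}f(x-y)$ and put $g=\min(f,L)$. Then $g(x-y)=f(x-y)$ for $|y|\le k$, so for $n\ge k$

$$0\le Ef_n(x)-\int_{-\infty}^{\infty}g(x-y)w_n(y)\,dy\le k\int_{\{f>L\}}f(u)\,du.$$

By (3.2) the integral involving $g$ tends to $g(x)=f(x)$. Therefore

$$\limsup_{n\to\infty}|Ef_n(x)-f(x)|\le k\int_{\{f>L\}}f(u)\,du,$$

and the right side tends to zero as $L\to\infty$.

For the converse, (3.1) is necessary by Theorem 2. Suppose that (3.3) fails for every $k$. Then for each $j\ge1$ there is an $n_j\ge4^j$ such that $w_{n_j}>4^j$ on a subset of $\{|y|>4^j\}$ of positive measure. By Lebesgue's differentiation theorem, almost every point $z$ of this subset satisfies

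$$\lim_{h\downarrow0}\frac1h\int_{z-h}^{z+h}|w_{n_j}(y)-w_{n_j}(z)|\,dy=0.$$

A sufficiently narrow triangular density $g_j$ centred at such a point therefore vanishes on $[-4^j,4^j]$ and has $\int g_j(y)w_{n_j}(y)dy>4^j$. Put

$$f(x)=\sum_{j=1}^{\infty}2^{-j}g_j(-x).$$

On any bounded interval only finitely many terms are non-zero, so $f$ is a continuous density. We have $f(0)=0$, whereas $n_j\to\infty$ and

$$Ef_{n_j}(0)\ge2^{-j}\int_{-\infty}^{\infty}g_j(y)w_{n_j}(y)\,dy>2^j.$$

So $f_n$ is not asymptotically unbiased for $f$. $\blacksquare$
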